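# A Dichotomy for LTL Synthesis of Unbounded Integer Parameters in Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every parameter of a parametric timed automaton ranges over finitely many integers, the valuations satisfying an LTL property can be computed. We determine how far the finite ranges can be given up by restricting only the resets of clocks. Let $k$ be the number of unbounded integer parameters and $w$ the *reset width*, a computable number attached to the control graph. For non-Zeno runs in dense time and diagonal-free affine guards, we compute the exact solution set whenever $kw\le2$, in a form for which emptiness, finiteness and universality are decidable. The numbers of clocks and of bounded parameters are arbitrary. Conversely, for every periodic sequence of resets with $kw\ge3$, emptiness of the solution set is undecidable for automata that follow this sequence.

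## 1 Introduction

Model checking decides whether all behaviours of a system meet a specification. Linear temporal logic (LTL) is a common specification language, since it covers both safety and liveness. Systems whose correctness depends on timing are usually modelled as timed automata [1].

Early in a design, periods and deadlines are often unknown. Parametric timed automata [2] represent them by parameters, and parameter synthesis asks for all values under which the specification holds. The problem is undecidable in general. The usual remedy is to give every parameter a finite range, but the answer then says nothing about values outside it.

**Related Work.** Jovanović, Lime and Roux [16] gave symbolic algorithms for reachability and unavoidability with bounded integer parameters. Bezděk, Beneš, Barnat and Černá [7] solved LTL synthesis in that setting, using a finite abstraction that preserves accepting runs. André, Lime and Roux [5] compute dense under-approximations containing all integer solutions, again over bounded domains.

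For unbounded integer parameters, most results concern reachability and count the parametric clocks. One such clock is decidable, and three are undecidable even with one parameter [2, 6]. Two parametric clocks with one parameter are decidable in discrete time [12], and the problem is EXPSPACE-complete [15]. Tan and Wang [22] recently proved undecidability for two clocks and two parameters. For that class in discrete time, they also compute the solutions in which the parameters have a given difference.

André, Arcile and Lefaucheux [3] describe the execution times of automata with one clock and one parameter in a parametric variant of Presburger arithmetic. This is the closest precursor of our two-parameter case. They also show that an opacity problem is undecidable for one clock and sufficiently many parameters. Other decidable classes restrict the guards [10] or tie resets to guards [4], and lie outside our classification.

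**Contribution.** We extend the synthesis theorem of [7] from $k=0$ to $kw\le2$ (Theorem 4.1), keeping its model of dense time, integer parameters and diagonal-free affine guards. Roughly, the width $w$ counts how many separate reset times a cycle can keep in the clocks that are compared with unbounded parameters. Every width, including $0$, admits arbitrarily many such clocks.

We also prove that each periodic sequence of resets with $kw\ge3$ leads to undecidability (Theorem 5.1). The table gives the form of the computed solution set, or states that its emptiness is undecidable.

| | $w=0$ | $w=1$ | $w=2$ | $w\ge3$ |
|---|---|---|---|---|
| $k=0$ [7] | finite | finite | finite | finite |
| $k=1$ | Presburger | Presburger | Presburger | undecidable |
| $k=2$ | Presburger | one-parametric Presburger | undecidable | undecidable |
| $k\ge3$ | Presburger | undecidable | undecidable | undecidable |

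The undecidable cases $(k,w)=(1,3)$ and $(2,2)$ are counterparts of [6] and [22] for a prescribed order of resets. The case $(3,1)$ needs only two clocks, one of which is never reset. Our results concern computability. We claim no complexity bounds and no speed-up for bounded parameters.

**Outline.** Section 2 defines the problem and the width. Section 3 introduces a discrete semantics and its finite abstraction. Section 4 presents the algorithm, Section 5 the undecidability result, and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries and Problem Statement

Let $P$ be a finite set of parameters with bounds $lb:P\to\mathbb Z\cup\{-\infty\}$ and $ub:P\to\mathbb Z\cup\{\infty\}$. We write $V$ for the set of integer valuations within the bounds. A parameter is *unbounded* if one of its bounds is infinite, and $k$ is the number of such parameters.

Affine expressions have integer coefficients. A *guard* over a set $X$ of clocks is a conjunction of atoms $x\bowtie e$ and $0\bowtie e$, where $x\in X$, $e$ is affine over $P$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

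**Definition 2.1 (PTA).** A *parametric timed automaton* $M$ is a finite directed graph of locations, one of them initial. Each location has a guard, called its invariant, and a set of atomic propositions. Each edge has a guard and a set $R\subseteq X$ of clocks that it resets.

**Definition 2.2 (PTA semantics).** A *run* under $v\in V$ is an infinite walk from the initial location together with real times $0\le\theta_1\le\theta_2\le\cdots$ tending to infinity. The $i$-th edge is taken at time $\theta_i$. Its guard and the invariant of its source must hold before the reset, and the invariant of its target must hold after it. The value of a clock is the time since its last reset, or since time $0$ if there was none.

As in [7], Zeno behaviours are ignored and LTL formulas are evaluated on the sequence of locations.

**Problem Formulation.** Given $M$, $lb$, $ub$ and an LTL formula $\varphi$, compute
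$$\mathrm{Sol}(M,\varphi)=\{v\in V:\text{every run of }M\text{ under }v\text{ satisfies }\varphi\}$$
in a form from which one can decide whether it is empty, finite, or equal to $V$.

Call a clock *critical* if it is compared with an expression containing an unbounded parameter. Let $Y$ be the set of critical clocks.

**Definition 2.3 (Reset width).** A *schedule* over $Y$ is a nonempty word $\rho=R_1\cdots R_m$ of nonempty proper subsets of $Y$, extended periodically to all integer indices. Position $i$ is *live* at $j\ge i$ if $R_i\not\subseteq R_{i+1}\cup\dots\cup R_j$. The width $w(\rho)$ is the minimum, over $j$, of the number of positions live at $j$.

Consider a closed walk of $M$ that resets some critical clock but has no edge resetting all of $Y$. Its nonempty sets $R\cap Y$ form a schedule. The *width* $w(M)$ is the largest width of these schedules, and $0$ if there are none.

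Put $D=R_1\cup\dots\cup R_m$. The positions live at $j$ correspond to the blocks of the partition of $D$ that groups clocks by their last reset. Resetting $R$ removes its clocks from their blocks and makes $R$ a new block. Hence $w(M)\le|Y|$.

This also shows that the width is computable. Keep the edges with $R\cap Y\subseteq D$ and $R\cap Y\ne Y$, and form their product with the partitions of $D$ having at least $w\ge1$ blocks. Then $w(M)\ge w$ exactly when, for some nonempty $D$, the edges of a strongly connected component of this product jointly reset $D$.

**Example 2.4.** One critical clock gives width $0$, and two give width at most $2$. Nested timers, whose reset sets form a chain under inclusion, give width at most $1$ at any depth, because only one block remains after the largest reset of a schedule. Nested timers together with one freely reset clock give width at most $2$. The schedules $\{x\}\{y\}\{z\}$ and $\{x,x'\}\{x\}\{y,y'\}\{y\}$ have width $3$.

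*One-parametric Presburger arithmetic*, written $\mathrm{PA}[s]$, is first-order logic over $(\mathbb Z,0,1,+,\le)$ with the additional function $z\mapsto sz$. Here $s$ is a distinguished variable that is never quantified. We use four known facts.

- **(F1)** Every Presburger-definable subset of $\mathbb Z^n$ is effectively a finite union of sets $b+\mathbb N\pi_1+\dots+\mathbb N\pi_j$ with linearly independent vectors $\pi_i$ [14].
- **(F2)** The vectors of edge counts of the walks between two vertices of a finite multigraph form an effectively Presburger-definable set [20].
- **(F3)** For a monadic second-order (MSO) sentence, the set of $n$ such that $(\{0,\dots,n\},<)$ satisfies it is effectively ultimately periodic [11].
- **(F4)** It is decidable whether a $\mathrm{PA}[s]$ formula is satisfiable for some value of $s$, and whether it is satisfiable for only finitely many values of $s$ [8, 17].

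## 3 Symbolic Semantics

We first remove dense time and the LTL formula. We then use the width to shrink the state space.

### 3.1 Tick Automata

**Definition 3.1 (Tick automaton).** A *tick automaton* $T$ over $Y$ has positive integer parameters $\mathbf s=(s_1,\dots,s_j)$ and a finite set of *thresholds*. These are nonconstant affine expressions in $\mathbf s$ whose coefficients, including the constant term, are nonnegative. It has finitely many states, one initial and some accepting, and finitely many transitions.

Each transition is guarded by a Boolean combination of atoms $y\ge e$, with $y\in Y$ and $e$ a threshold. It is either a *tick* or a reset of a possibly empty subset of $Y$. Accepting states are entered only by ticks.

A *configuration* $c=(\ell,t,\tau)$ consists of a state, an integer time, and integer timestamps $\tau(y)\le t$. Guards read the *age* $t-\tau(y)$ of $y$. A tick increments $t$, and resetting $y$ sets $\tau(y)$ to $t$. Initially $t$ and all timestamps are $0$.

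A *path* is a sequence of consecutive steps between configurations, and its *duration* is its number of ticks. We write $\mathrm{Reach}_T(c,c')$ if a path leads from $c$ to $c'$. The automaton *accepts* $\mathbf s$ if some infinite path from the initial configuration visits accepting states infinitely often. Its width is given by Definition 2.3, where ticks reset nothing.

**Theorem 3.2.** *From $M,\varphi,lb,ub$ one can compute finitely many pairs $(f,T)$ with the following properties. Each $T$ is a tick automaton with $j\le k$ parameters and $w(T)\le w(M)$. Each $f:\mathbb N_{>0}^j\to V$ is affine and injective, and the images of these maps cover $V$. Moreover, $T$ accepts $\mathbf s$ if and only if $f(\mathbf s)\notin\mathrm{Sol}(M,\varphi)$.*

Appendix A contains the proof.

### 3.2 Finite Abstraction

Fix $T$, a number $w\ge w(T)$, a value of $\mathbf s$, and an integer $H\ge1$ that bounds all thresholds from above. The *type* of a configuration consists of its state and its ages capped at $H$. Configurations of equal type enable the same transitions, and corresponding successors have equal type. So a path can be replayed from any configuration of the same type as its first one.

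**Definition 3.3 (Checkpoint).** A configuration is a *checkpoint* if its ages strictly between $0$ and $H$ take at most $\max(w-1,0)$ distinct values.

For $w\le1$, every age in a checkpoint is $0$ or at least $H$. The checkpoint types are then indexed by a finite set that does not depend on $\mathbf s$. For $w=2$, one further integer describes a type. The key observation is that checkpoints cannot be avoided for long.

**Lemma 3.4.** *Let $w\ge1$. One can compute from $T$ a constant $K$, independent of $\mathbf s$ and $H$, such that every path of duration at least $KH$ contains a checkpoint.*

For $w\ge1$, call a finite path *short* if its duration is at most $(K+1)H$. For $w=0$, call it short if it uses no transition with a nonempty reset twice. A *summary* is any relation $E\subseteq\mathrm{Reach}_T$ that relates the endpoints of every short path.

**Definition 3.5 (Checkpoint graph).** Take a summary $E$ and a finite indexed family of sets of checkpoints. The sets must cover all checkpoints, and the members of each set must have the same type. These sets are the vertices of a *checkpoint graph*, and those containing the initial configuration are initial.

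There is an ordinary edge $\kappa\to\kappa'$ if $E(c,c')$ for some $c\in\kappa$ and $c'\in\kappa'$. There is an accepting edge $\kappa\to\kappa'$ if $E(c,c'')$ and $E(c'',c')$ for some $c\in\kappa$, $c'\in\kappa'$ and $c''$, where $c''$ has an accepting state and $c'$ has a later time than $c$.

**Theorem 3.6.** *In any checkpoint graph for $T$ and $\mathbf s$, a cycle through an accepting edge is reachable from an initial vertex if and only if $T$ accepts $\mathbf s$.*

Lemma 3.4 and Theorem 3.6 are proved in Appendix B.

## 4 Parameter Synthesis Algorithm

There is a checkpoint graph for each of infinitely many valuations, so the algorithm describes all of them at once by formulas.

1. Compute the pairs $(f,T)$ of Theorem 3.2.
2. For each $T$, construct a formula defining a summary, and from it formulas for the edges of a checkpoint graph.
3. Compute the set of $\mathbf s$ for which the graph has a reachable accepting cycle. For $w\le1$ this is a Boolean combination of the edge formulas. For $w=2$ it is obtained from an MSO sentence.
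4. Complement these sets and return the union of their images under the maps $f$.

**Theorem 4.1.** *Let $M$ be a PTA with integer parameters, $k$ of them unbounded, such that $k\cdot w(M)\le2$. Let $\varphi$ be an LTL formula.*

1. *If $k\le1$ or $w(M)=0$, one can compute a Presburger formula defining $\mathrm{Sol}(M,\varphi)$.*
2. *If $k=2$ and $w(M)=1$, one can compute $\mathrm{Sol}(M,\varphi)$ as a finite union of injective affine images of sets defined in one-parametric Presburger arithmetic.*

*In both cases it is decidable whether $\mathrm{Sol}(M,\varphi)$ is empty, finite, or equal to $V$.*

Appendix C contains the proof. The stronger logic in the second case is necessary.

**Example 4.2.** Let $p,q\ge1$. The initial location has a loop with guard $p\le x\le p+1$ that resets $x$. An edge with guard $x=0\wedge z=q$ leads to a location $\mathit{err}$ with an unguarded loop. The clock $z$ is never reset, and the width is $1$.

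The location $\mathit{err}$ is reachable exactly when $np\le q\le n(p+1)$ for some $n$. Thus
$$\mathrm{Sol}(M,\mathbf G\neg\mathit{err})=\{(p,q):q\bmod p>\lfloor q/p\rfloor\}.$$
For $p\ge2$ the largest solution is $q=p^2-p-1$, so this set is not Presburger-definable. In particular, it is not a finite union of sets given by linear constraints, which is the output format of [7].

## 5 Undecidability

A PTA *follows* a schedule $\rho$ over $Y$ if its clock set is $Y$ and, along every finite walk from the initial location, its nonempty reset sets form a prefix of $R_1R_2R_3\cdots$.

**Theorem 5.1.** *Fix a schedule $\rho$ and an integer $k$ with $k\cdot w(\rho)\ge3$. For PTA that follow $\rho$ and have $k$ parameters ranging over the positive integers, it is undecidable whether $\mathrm{Sol}(M,\mathbf G\neg\mathit{err})$ is empty.*

Appendix D contains the proof. Adding the vacuous atoms $y\ge-p$, for a parameter $p$, makes all clocks critical. After locations unreachable in the graph are removed, these automata have width at most $w(\rho)$. The two theorems therefore give the following classification.

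**Corollary 5.2.** *Let $\mathcal R$ be a family of subsets of $Y$ containing $\emptyset$. Let $w$ be the largest width of a schedule with letters in $\mathcal R$, or $0$ if there is none. Consider the PTA with $k$ unbounded integer parameters, critical clocks $Y$, and all sets $R\cap Y$ in $\mathcal R$. Emptiness of LTL solution sets is decidable for this class if and only if $kw\le2$.*

## 6 Conclusion and Future Work

Exact LTL synthesis extends from bounded integer parameters to all automata with $kw\le2$, and every schedule beyond this bound makes it impossible. The decidable cases rest on checkpoints, which reduce any number of clocks to at most one integer.

We leave open the complexity of these cases and whether they admit a practical zone-based implementation. Theorem 5.1 concerns the existence of a valuation under which all runs are correct. For $w=1$ and $k\ge3$, it does not settle whether the existence of a valuation with some incorrect run is decidable.

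## A Proof of Theorem 3.2

The construction has four steps. The first is the usual product [23], and the third is a form of the region construction [1, 6].

*Step 1: the product.* Conjoin to each guard the invariant of its source, and the invariant of its target with the reset clocks replaced by $0$. Drop the invariants and take the product with a Büchi automaton for $\neg\varphi$. Then $v\notin\mathrm{Sol}(M,\varphi)$ exactly when some run of the product under $v$ visits accepting locations infinitely often.

*Step 2: the domain.* Partition $V$ according to whether each expression in a guard is negative, zero or positive. Decompose each part by (F1). The vectors $\pi_i$ vanish at bounded parameters, so each set $b+\sum_i\mathbb N\pi_i$ has at most $k$ of them. Split further according to whether each multiplier is zero or positive. This gives the sets $f(\mathbb N_{>0}^j)$, where $j=0$ means a single point.

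Substitute $f(\mathbf s)$ for the parameters. Atoms $0\bowtie e$, and atoms $x\bowtie e$ with $e$ negative, have constant truth values. An expression that is nonnegative on $b+\sum_i\mathbb N\pi_i$ is nonnegative at $b$ and has nonnegative slope along each $\pi_i$. Hence all remaining expressions have nonnegative coefficients.

*Step 3: discrete time.* Let $\theta$ be the current time and $\theta_x$ the last reset time of $x$. Put $t=\lfloor\theta\rfloor$ and $\tau(x)=\lfloor\theta_x\rfloor$. Store in the state the relative order, with equalities, of $0$ and the fractional parts $\{\theta\}$ and $\{\theta_x\}$. The value of $x$ is
$$(t-\tau(x))+(\{\theta\}-\{\theta_x\}).$$
The second summand lies in $(-1,1)$, and the state determines its sign. So for integer $e$, the atom $x\bowtie e$ becomes a Boolean combination of $t-\tau(x)\ge e$ and $t-\tau(x)\ge e+1$.

There are three kinds of transitions: increasing $\{\theta\}$ within $[0,1)$, moving to the next integer time (a tick), and taking an edge. Each updates the stored order in all ways that some tuple of reals realises. Every run decomposes into such steps. Conversely, two tuples with the same stored order are related by an order automorphism of $[0,1)$. A step realised from one of them can therefore be realised from the other, and every path lifts step by step to real times.

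Set a flag whenever an edge enters an accepting location. The next tick clears the flag and enters an accepting copy of its target state. Acceptance now means that there are infinitely many accepting locations and that time diverges.

*Step 4: constant thresholds.* Store in the state all ages capped at the largest constant threshold, and evaluate atoms with constant thresholds there. Clocks outside $Y$ occur only in such atoms, so they can be dropped.

In each step, closed walks project to possibly empty closed walks with the same sequence of nonempty sets $R\cap Y$. Thus the width does not increase. ∎

## B Proof of Theorem 3.6

### B.1 Recurrence of checkpoints

*Proof of Lemma 3.4.* Let $b$ be the number of states times the number of partitions of $Y$, and let $K_n=(b+1)^n$. We show by induction that a path of duration at least $K_nH$ that resets at most $n$ clocks contains a checkpoint. Then $K=K_{|Y|}$ works.

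For $n=0$, all ages are at least $H$ after $H$ ticks.

Now let a path of duration at least $K_{n+1}H$ reset exactly the set $D$, with $|D|\le n+1$. Take $b+1$ consecutive subpaths of duration at least $K_nH$ each. If one of them resets at most $n$ clocks, the induction hypothesis applies. Otherwise each resets all of $D$.

From the end of the first subpath on, the clocks outside $D$ have age at least $H$, and $D$ is partitioned by last reset. Two of the $b+1$ subpaths end with the same state and partition. Between these ends lies a closed walk that resets exactly $D$. If one of its steps resets all of $Y$, the next configuration is a checkpoint.

Otherwise the walk yields a schedule of width at most $w$. The partition at its end depends only on the walk, and equals the partition at its start. So the partitions along the walk are those of the periodic schedule. Immediately after some nonempty reset there are therefore at most $w$ blocks. Clocks in one block have equal ages, and one block has age $0$. This configuration is a checkpoint. ∎

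### B.2 Preservation of acceptance

*Proof of Theorem 3.6.* Suppose the graph has a reachable cycle through an accepting edge. Start from the initial configuration and replay the paths that witness the successive edges, going round the cycle forever. Each round takes positive time and visits an accepting state, so $T$ accepts.

Conversely, take an accepting path. It has infinitely many ticks and starts at a checkpoint. We cut it at checkpoints into short paths.

If $w\ge1$, go from the current cut through the next tick and apply Lemma 3.4. This finds a new cut after at most $KH+1\le(K+1)H$ ticks.

If $w=0$, every closed walk with a nonempty reset has a step that resets all of $Y$. So either such steps occur infinitely often, or there are only finitely many nonempty resets and eventually all ages are at least $H$. In both cases checkpoints occur infinitely often, and we cut at all of them. Only the last step of a resulting subpath can reset all of $Y$. Hence no transition with a nonempty reset occurs twice in it.

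Choose a vertex containing each cut. This gives an infinite walk in the graph from an initial vertex. Infinitely many of the subpaths contain a tick into an accepting state. Since subpaths of short paths are short, each of these gives an accepting edge. The graph is finite, so some accepting edge repeats. ∎

## C Proof of Theorem 4.1

### C.1 Defining summaries

A *difference formula* is built with Boolean connectives and quantifiers over integer variables from atoms
$$z-z'\ge e\qquad\text{and}\qquad z-z'\equiv e\pmod\mu .$$
Here $e$ is affine in $\mathbf s$, the modulus $\mu$ is a positive constant, and $\mathbf s$ is never quantified. A relation on configurations is defined by giving, for each tuple of states, a formula in the times and timestamps. Single steps are defined by difference formulas. All constructions below are effective.

The first lemma is the case of Cooper's method [13] with unit coefficients.

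**Lemma C.1.** *Let $\psi$ be a Boolean combination of atoms without $z$, atoms $z\ge\xi_i$ for $1\le i\le n$ with $n\ge1$, and congruences modulo divisors of $\mu$. Suppose the terms $\xi_i$ do not contain $z$. Then*
$$\exists z\,\psi\iff\bigvee_{i}\ \bigvee_{-\mu\le c<\mu}\psi[\xi_i+c/z].$$
*Consequently every difference formula is equivalent to a quantifier-free one.*

*Proof.* The values $\xi_i$ divide $\mathbb Z$ into intervals, each starting at some $\xi_i$ or ending at some $\xi_i-1$. On each interval, $\psi$ depends only on $z\bmod\mu$. This proves the equivalence.

In a difference formula each $\xi_i$ has the form $z'+e$, so substitution produces difference atoms. If $z$ occurs only in congruences, first conjoin the tautology $z\ge z'\vee\neg(z\ge z')$ for another variable $z'$. ∎

Let $U$ be a tick automaton and let $H\ge0$ bound its thresholds. Write $c\approx c'$ if the two configurations have the same state and time, and each clock either has the same timestamp in both or has age at least $H$ in both. Replaying a path preserves $\approx$.

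For $D\subseteq Y$, let $U^D$ keep only the transitions that reset no clock outside $D$. Let $\mathrm{Go}_D(c,c')$ mean that $U^D$ has a path from $c$ to some $c''\approx c'$. This relation forgets old timestamps, and the next lemma recovers them.

**Lemma C.2.** *The relation $\mathrm{Reach}_U$ is first-order definable from difference atoms and the relations $\mathrm{Go}_D$. If $U$ has no thresholds, it is defined by a difference formula.*

*Proof.* We claim that $\mathrm{Reach}_U(c,c')$ holds exactly when there are $h\le|Y|$ transitions $\delta_1,\dots,\delta_h$, resetting $R_1,\dots,R_h$, and configurations $c=c_0,c_0',\dots,c_h,c_h'=c'$ with the following properties, where $D_i=R_{i+1}\cup\dots\cup R_h$:

- $\delta_i$ leads from $c_{i-1}'$ to $c_i$;
- $\mathrm{Go}_{D_i}(c_i,c_i')$ holds, and $c_i$ and $c_i'$ have the same timestamps outside $D_i$.

Given a path, take for the $\delta_i$ the steps that reset some clock for the last time.

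Conversely, replay the witnesses from $c$. By induction, the configuration reached in place of $c_i$ or $c_i'$ is $\approx$-equivalent to it and has the same timestamps outside $D_i$. Indeed, $U^{D_i}$ leaves these timestamps unchanged, and $\delta_{i+1}$ makes those in $R_{i+1}$ agree. Since $D_h=\emptyset$, we arrive at $c'$.

If there are no thresholds, take $H=0$ and delete the transitions whose guards are false. Then $\mathrm{Go}_D$ says that $t'-t$ is the number of ticks of a walk between two states. By (F2) these numbers form an ultimately periodic set, so a difference formula defines $\mathrm{Go}_D$. ∎

Now declare some thresholds of $T$ to be *large*. Let $S$ be a set of pairs $(y,e)$ with $y\in Y$ and $e$ large. To obtain $T_S$, replace each atom $y\ge e$ with $e$ large by true if $(y,e)\in S$ and by false otherwise. Also delete all transitions that reset a clock occurring in $S$. With $e$ ranging over the large thresholds, define
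$$\mathrm{Piece}_S(c_1,c_2):=\mathrm{Reach}_{T_S}(c_1,c_2)\wedge\bigwedge_{(y,e)\in S}t_1-\tau_1(y)\ge e\ \wedge\bigwedge_{(y,e)\notin S}t_2-\tau_1(y)<e.$$

Along a witnessing path, the clocks occurring in $S$ are not reset, and the age of any clock $y$ is at most $t_2-\tau_1(y)$. So the replaced atoms keep their assumed values, and $\mathrm{Piece}_S\subseteq\mathrm{Reach}_T$.

Let $E_N\subseteq\mathrm{Reach}_T$ be the union of all compositions of at most $N$ relations, each a single step or some $\mathrm{Piece}_S$.

**Lemma C.3.** *From $T$ and an integer $n$ one can compute $N$ such that, for all $\mathbf s$, the relation $E_N$ relates the endpoints of*

1. *every path of duration at most $nW$, where $W\ge1$ is any integer lower bound on the large thresholds, and*
2. *every finite path with at most $n$ nonempty resets.*

*Proof.* (1) Removing every $W$-th tick leaves at most $n+1$ paths of duration less than $W$. Consider one of them, starting at $(\ell,t,\tau)$. Remove from it the first reset of each clock, and the ticks that arrive at the times $\tau(y)+e$ with $e$ large. The number of steps removed from it is bounded in terms of $T$.

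Take a remaining subpath from $c_1$ to $c_2$, and let $S$ record the large atoms that are true at $c_1$. If $y$ has been reset between $(\ell,t,\tau)$ and $c_1$, then $t_2-\tau_1(y)<W\le e$, so its large atoms are false throughout. Otherwise $y$ is not reset in the subpath, and its large atoms have constant values there. In both cases the conditions on $y$ hold, so the subpath witnesses $\mathrm{Piece}_S(c_1,c_2)$.

(2) Remove the nonempty resets. From each remaining path, remove the ticks that arrive at the times $\tau(y)+e$. The second case above now applies to every clock. ∎

### C.2 Width zero

**Lemma C.4.** *If $w(T)=0$, the set accepted by $T$ is Presburger-definable.*

*Proof.* Let $H$ be one plus the sum of the thresholds, and declare all thresholds large. The automata $T_S$ have no thresholds. By Lemmas C.2 and C.3(2), a difference formula defines a summary.

Take the checkpoint types as vertices. Their index set does not depend on $\mathbf s$, and each edge is present under a Presburger condition on $\mathbf s$. The criterion of Theorem 3.6 is a Boolean combination of these conditions. ∎

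### C.3 One parameter and width two

From now on, let $A\ge1$ bound the sum of the coefficients of every threshold, constant term included. The next proof reads a clock value as a position in a word. A related use of word automata for parametric counters appears in [9].

**Lemma C.5.** *If $T$ has one parameter $s$ and $w(T)\le2$, the set accepted by $T$ is ultimately periodic.*

*Proof.* All thresholds lie in $[s,As]$. Declare them large and put $W=s$, $H=As$ and $w=2$. By Lemmas C.2 and C.3(1), a difference formula defines a summary.

Use vertices $(\ell,\lambda,d)$ with $0\le d\le H$. Such a vertex consists of the configurations with state $\ell$ whose ages are as prescribed by $\lambda$. For each clock, $\lambda$ prescribes age $0$, age $d$, or age at least $H$.

Fix $\ell,\lambda,\ell',\lambda'$. By Lemma C.1, each of the two kinds of edges is described by a formula
$$\exists t\,\exists t'\ \chi(t,\ t-d,\ t',\ t'-d'),$$
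where $\chi$ is a quantifier-free difference formula. Only differences matter, so we may set $t=0$. Up to sign, the differences that still contain $t'$ are $t'+\xi$ with $\xi\in\{0,d,-d',d-d'\}$. Eliminating $t'$ by Lemma C.1 replaces them by differences of two such $\xi$, plus affine expressions in $s$. The result is a Boolean combination of congruences and inequalities
$$\alpha d+\beta d'\ge as+b,\qquad \alpha,\beta\in\{-1,0,1\}.$$
The range of $d$ and the set of initial vertices have descriptions of the same form.

Fix the parity of $s$ and let $n=\lfloor s/2\rfloor$. Every $d\in[0,H]$ equals $gs\pm i$ for some $0\le g\le A$ and $0\le i\le n$. Index the vertices by $\ell$, $\lambda$, $g$, the sign, and $i$, allowing repetitions. They then lie in a fixed number of copies of $\{0,\dots,n\}$.

Between two given copies, congruences depend only on the residues of $i$, $i'$ and $n$, so they are MSO-definable. Inequalities take the form $\alpha i+\beta i'\ge2an+b$, with new coefficients $\alpha,\beta\in\{-1,0,1\}$ and $a,b\in\mathbb Z$. There are three cases.

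- Let $\alpha=\beta=1$. For $a\notin\{0,1\}$, the truth value is constant for large $n$. For $a=0$ the inequality is $i+i'\ge b$, and for $a=1$ it is $(n-i)+(n-i')\le-b$. Both depend only on distances to the endpoints up to a constant.
- Let $\alpha=\beta=-1$. The negated inequality falls under the first case.
- Otherwise $|\alpha i+\beta i'|\le n$. For $a\ne0$, the truth value is constant for large $n$. For $a=0$, the inequality compares $0$, $i$, $i'$ or $i-i'$ with a constant.

Thus, for all $n$ above a computable bound, fixed MSO formulas define the checkpoint graph in finitely many copies of $(\{0,\dots,n\},<)$. The existence of a reachable cycle through an accepting edge is expressible in MSO. Apply Theorem 3.6 and (F3) for each parity of $s$, and inspect the finitely many remaining graphs directly. ∎

### C.4 Two parameters and width one

Here a short path may be arbitrarily long compared with the smaller parameter. We therefore first describe paths of unrestricted duration for one parameter.

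**Lemma C.6.** *If a tick automaton $U$ has one parameter $s$ and $w(U)\le1$, then $\mathrm{Reach}_U$ is definable in $\mathrm{PA}[s]$.*

*Proof.* Put $H=As$ and $w=1$. By Lemma C.2 it suffices to define $\mathrm{Go}_D$. We work in $U^D$, whose width is at most $1$. As in Lemma C.5, a difference formula defines a summary $E$. We conjoin the condition $t'-t\le(K+1)H$ to it.

For checkpoint types $\kappa,\kappa'$, let $I_{\kappa\kappa'}(s)$ be the set of values $t'-t$ such that $E(c,c')$ holds for some $c,c'$ of these types. By Lemma C.1, it is defined by inequalities $d\ge e_i(s)$ and congruences modulo a constant $\mu$. We take one $\mu$ for all pairs of types, and include $0$ and $(K+1)H+1$ among the $e_i$.

Build a multigraph on the checkpoint types. It has one edge from $\kappa$ to $\kappa'$ for each pair of expressions $g,h\in\{e_i+c:|c|\le\mu\}$. Call this edge *available* if
$$g\le h,\qquad g\equiv h\pmod\mu,\qquad\{g,g+\mu,\dots,h\}\subseteq I_{\kappa\kappa'}(s).$$
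This is a Presburger condition on $s$. Every $d\in I_{\kappa\kappa'}(s)$ lies in the progression of an available edge. To see this, take the half-open interval between consecutive values of the $e_i$ that contains $d$, and intersect it with the residue class of $d$.

Let $\mathrm{Dur}_{\kappa\kappa'}(d)$ assert that there are integers $n_a,d_a$, one pair for each edge $a$, such that:

- $(n_a)$ is the vector of edge counts of a possibly empty walk from $\kappa$ to $\kappa'$ that uses only available edges;
- $n_ag_a\le d_a\le n_ah_a$ and $d_a\equiv n_ag_a\pmod\mu$;
- $d=\sum_a d_a$.

The second condition describes exactly the sums of $n_a$ members of the progression of $a$. Since $g_a$ and $h_a$ are affine in $s$, (F2) shows that $\mathrm{Dur}_{\kappa\kappa'}$ is definable in $\mathrm{PA}[s]$.

We claim that $\mathrm{Go}_D(c,c')$ holds exactly when there is $c''\approx c'$ such that either $E(c,c'')$, or
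$$E(c,c_1)\wedge\mathrm{Dur}_{\kappa\kappa'}(t_2-t_1)\wedge E(c_2,c'')$$
for some checkpoints $c_1,c_2$ of types $\kappa,\kappa'$.

The first alternative clearly implies $\mathrm{Go}_D(c,c')$. In the second, replaying witnesses for the edges of the walk leads from $c_1$ to a configuration $\approx c_2$, and from there to one $\approx c''$.

Conversely, as in Appendix B.2, a finite path that is not short can be cut at checkpoints into short paths. Those lying between two cuts give the required walk. ∎

**Lemma C.7.** *If $T$ has parameters $s,u$ and $w(T)\le1$, the set of accepted pairs with $s\le u$ is definable in $\mathrm{PA}[s]$.*

*Proof.* Declare a threshold large if it contains $u$. For $1\le s\le u$, large thresholds are at least $W=u$, and all thresholds are at most $H=Au$. Each $T_S$ has width at most $1$ and uses only the parameter $s$. By Lemmas C.6 and C.3(1), a $\mathrm{PA}[s]$ formula defines a summary of $T$.

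Take the checkpoint types for $w=1$ as vertices. As in Lemma C.4, acceptance is a Boolean combination of finitely many edge conditions. ∎

*Proof of Theorem 4.1.* Consider a pair $(f,T)$ from Theorem 3.2. If $j=0$, then $T$ has no thresholds and acceptance is ordinary Büchi nonemptiness. Otherwise $j\cdot w(T)\le2$, so Lemma C.4, C.5 or C.7 applies. The last is needed only when $k=2$ and $w(M)=1$. We apply it twice, once for each order of the two parameters.

Complement the accepted sets within their domains. The images of these complements under the maps $f$ have union $\mathrm{Sol}(M,\varphi)$, which gives the stated representations.

The solution set is empty or finite exactly when all the complements are. It equals $V$ exactly when all accepted sets are empty. These questions are decided by Presburger arithmetic and (F4). For finiteness, note that $\psi(s,u)$ defines a finite set of positive pairs exactly when it is satisfiable for only finitely many $s$ and $\forall b\,\exists u\,(u>b\wedge\psi)$ holds for no $s$. ∎

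## D Proof of Theorem 5.1

Fix $\rho=R_1\cdots R_m$. The automata below have no invariants, and every location has an unguarded loop without resets. Every finite computation therefore extends to a run. Hence $\mathrm{Sol}(M,\mathbf G\neg\mathit{err})$ is the set of valuations under which $\mathit{err}$ is unreachable.

### D.1 Counters on a prescribed schedule

A *counter program* is a finite graph with an initial vertex, a vertex $\mathit{err}$, and an affine bound $B$ that is positive under all valuations. Each edge carries an update $\gamma_c:=\gamma_c+e$ or a test $\gamma_c\bowtie e$ on one of the counters $\gamma_1,\dots,\gamma_n$, with $e$ affine in the parameters. Counters start at $0$, and an update that would leave $[0,B]$ is disabled.

Storing counters as offsets between clocks is standard [2, 6, 12]. The point of the next lemma is that the order of the resets is imposed.

**Lemma D.1.** *Suppose $w(\rho)\ge n+1$. From a program with $n$ counters one can construct a PTA that follows $\rho$ and reaches $\mathit{err}$ under the same valuations.*

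*Proof.* Put $\gamma_0=0$. A location stores a program vertex, the position in $\rho$, and, for $0\le c\le n$, a clock $y_c$ and a number $0\le a_c<m$. An initial edge without resets chooses the $y_c$ arbitrarily and sets all $a_c=0$. After that, step $j=1,2,\dots$ resets $R_j$. We maintain that, after step $j$ and at time $\theta$,
$$y_c=\theta-(j-a_c)B-\gamma_c.\tag{1}$$

Step $j$ *serves* at most one index. For every index $c$ that is not served, it requires $y_c\notin R_j$ and $a_c+1<m$, and it increments $a_c$.

A step serving $c\ge1$ may execute one program edge on counter $c$. Let $e$ be the increment of that edge, and let $e=0$ if no update is executed. A step serving $c$ has the guard $y_c=(a_c+1)B+e$. By (1), this forces $\theta=jB+\gamma_c+e$.

If $c\ge1$, then at this moment $y_0-(a_0+1)B=\gamma_c+e$. Further atoms on $y_0$ check that this value lies in $[0,B]$, and perform the test if there is one. Guards use the values of $a_c$ and $a_0$ from before the step. Finally, the step chooses a new $y_c\in R_j$ and sets $a_c=0$.

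These rules preserve (1). Locations with program vertex $\mathit{err}$ are labelled $\mathit{err}$. So the PTA reaches $\mathit{err}$ only if the program does.

Conversely, let the program reach $\mathit{err}$ with $h$ edges, and put $J=hm$. For $j=J,J-1,\dots,0$ we choose distinct positions $i_0(j),\dots,i_n(j)$ that are live at $j$. The choice at $J$ is arbitrary. If $i_c(j)<j$, keep $i_c(j-1)=i_c(j)$. At most one index $c$ has $i_c(j)=j$. Give it a position live at $j-1$ that no other index holds, which is possible since $w(\rho)\ge n+1$.

Let step $j$ serve $c$ exactly when $i_c(j)=j$. For each position $i$, fix a clock of $R_i$ whose next reset comes last. This clock is not reset again while $i$ is live. Use it as $y_c$ while $c$ holds $i$.

A position live at $j$ exceeds $j-m$. Hence $a_c<m$ always holds, and every index is served in each block of $m$ consecutive steps. Execute one program edge per block. Take step $j$ at time $jB+\gamma_c$ if it serves $c$, using the new value of $\gamma_c$, and at time $jB$ otherwise. These times are nondecreasing because all counters lie in $[0,B]$. ∎

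**Lemma D.2.** *Theorem 5.1 holds for $k=1$ and $w(\rho)\ge3$.*

*Proof.* Take a deterministic two-counter machine started with both counters zero. It is undecidable whether its counters stay bounded. Otherwise we could decide halting [19], since an unbounded computation does not halt and a bounded one can be simulated until it halts or repeats.

Regard the machine as a program with $B=p$, and add edges to $\mathit{err}$ from every vertex with the tests $\gamma_1=p$ and $\gamma_2=p$. Some value of $p$ avoids $\mathit{err}$ exactly when the counters stay bounded. Apply Lemma D.1. ∎

### D.2 Equations stored in remainders

Consider systems of equations $a=1$, $a+b=c$ and $ab=c$ over the positive integers, in which every equation $ab=c$ comes with linear equations forcing $b=a+1$. Their solvability is undecidable. Indeed, write an instance of Hilbert's tenth problem [18] as an equality of two polynomials with positive coefficients. Evaluate both one operation at a time, and express general products through
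$$(a+b)(a+b+1)=a(a+1)+b(b+1)+2ab.$$

We store a solution using Gödel's remainder coding. Tan and Wang [22] also use this coding inside a parameter, and verify products through congruences. They need orbit tests to bound the numbers involved. We can do without these because our property quantifies over all runs.

Give two separate indices to each unknown and to each product equation. Number all indices $1,\dots,n$, and put
$$\mu_i=3\,n!\,i\,p+1,\qquad\mu=\mu_n.$$
These moduli exceed $3p$. They are pairwise coprime, since a prime dividing $\mu_i$ and $\mu_j$ does not divide $3\,n!\,p$, and so divides $i-j$, which divides $n!$.

Write $\langle z\rangle_i=z\bmod\mu_i$ and call such remainders *registers*. For an unknown $a$, let $[a]$ and $[\bar a]$ be the registers $\langle q\rangle_i$ at its two indices. We use the following checks.

- **(C1)** $\xi\ge1$ and $\xi\le p$, for every register $\xi$ in use.
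- **(C2)** $[a]+[\bar a]=p$ for every unknown, $[a]=1$ for every equation $a=1$, and $[a]+[b]+[\bar c]=p$ for every equation $a+b=c$.

To *add* a register $\xi$ of index $i$ means to replace an accumulator $\gamma$ by $(\gamma+\xi)\bmod\mu_i$. Each check has its own branch from the initial vertex. The branch starts with $\gamma=0$, adds the registers of the check, and goes to $\mathit{err}$ if the comparison fails.

The checks (C1) are evaluated exactly. If they hold, sums of at most three registers do not wrap around, so the other checks are evaluated exactly too.

**Lemma D.3.** *Theorem 5.1 holds for $k=2$ and $w(\rho)\ge2$.*

*Proof.* Use one counter with $B=q+\mu$. To add $\langle q\rangle_i$, increase the counter by $q$, subtract $\mu_i$ any number of times, and test $\gamma<\mu_i$. This implements (C1) and (C2).

Let $\mathrm{Rep}(a)$ perform the following one or more times: test $\gamma<p$, then add $[a]$. For each equation $ab=c$, introduce three branches:

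- add $[\bar c]$, perform $\mathrm{Rep}(a)$, and go to $\mathit{err}$ if $\gamma>p$;
- add $[\bar c]$, perform $\mathrm{Rep}(b)$, and go to $\mathit{err}$ if $\gamma>p$;
- add $[\bar c]$, perform $\mathrm{Rep}(a)$ and then $\mathrm{Rep}(b)$, and go to $\mathit{err}$ if $\gamma=p$.

Assume (C1) and (C2), and identify each unknown with its register. Each completed addition leaves $\gamma\le2p$, so nothing wraps around. The three branches reach $\mathit{err}$ exactly when, respectively, $a\nmid c$, $b\nmid c$, and $c=ia+jb$ for some $i,j\ge1$.

The numbers $a$ and $b=a+1$ are coprime. So the first two branches avoid $\mathit{err}$ exactly when $c=tab$ for some $t\ge1$. If $t\ge2$, then $i=b$ and $j=(t-1)a$ give $c=ia+jb$. If $t=1$, such a representation would force $b\mid i$ and hence $ia\ge c$, which is impossible. Thus all three branches avoid $\mathit{err}$ exactly when $c=ab$. This is a variant of Robinson's use of $\operatorname{lcm}(a,a+1)$ to define multiplication [21].

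A valuation that avoids $\mathit{err}$ therefore yields a solution of the system. Conversely, given a solution, choose $p$ larger than all its values. By the Chinese remainder theorem, choose $q\ge1$ with $[a]=a$ and $[\bar a]=p-a$ for all unknowns. This valuation avoids $\mathit{err}$. Apply Lemma D.1. ∎

### D.3 Three parameters and width one

**Lemma D.4.** *Theorem 5.1 holds for $k=3$ and $w(\rho)=1$.*

*Proof.* Some position $j$ is the only one live at $j$. Then $R_j$ contains every clock reset by $\rho$. Choose $x\in R_j$ and $z\in Y\setminus R_j$, so that $z$ measures absolute time.

To "reset $x$" we execute one whole period of $\rho$ in zero time. Each edge after the first enforces this by testing that a clock reset by the preceding edge is $0$. The automaton thus follows $\rho$.

*Preliminary branches.* The parameters are $p,q,r$, and every branch starts with the guard $z=0$. One branch goes to $\mathit{err}$ if $q\le\mu$. Another repeatedly resets $x$ at $x=q$, and goes to $\mathit{err}$ when $z=r$ and $0<x<q$. These two branches avoid $\mathit{err}$ exactly when
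$$q>\mu\quad\text{and}\quad r=Nq\ \text{ for an integer }N\ge1.\tag{2}$$

*Checks.* Assume (2). For each equation $ab=c$ and each of its two indices $i$, we use the registers $\langle q\rangle_i$, $\langle N\rangle_i$ and $\langle r\rangle_i$. We include them in (C1), keep (C2), and also require

- **(C3)** $\langle q\rangle_i+[\bar a]=p$, $\quad\langle N\rangle_i+[\bar b]=p$, $\quad\langle r\rangle_i+[\bar c]=p$.

*Additions.* The accumulator is the value of $x$. Each addition is a stage of length $q$ or $r$, consisting of a location with loops that reset $x$. For a register of index $i$, the exit guard requires that $x<\mu_i$ and that $z$ equal the total length of the stages so far. The last exit of a branch also tests that the comparison fails, and leads to $\mathit{err}$. A failed equality is tested by two edges.

Suppose a stage is entered with an integer value $x=\gamma<\mu_i$.

To add $\langle q\rangle_i$ or $\langle r\rangle_i$, use a stage of length $q$ or $r$, respectively, with one loop at $x=\mu_i$. It can be left with the correct value and with no other.

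To add $\langle N\rangle_i$, use a stage of length $r$ with two loops, at $x=q-1$ and at $x=q-1+\mu_i$. Suppose $h$ loops are taken, $h'\le h$ of them of the second kind. The exit value is
$$x=\gamma+Nq-h(q-1)-h'\mu_i.\tag{3}$$
Take $h=N$ and $h'=\lfloor(\gamma+N)/\mu_i\rfloor\le N$. This choice is executable because $\gamma\le q-1$ and the value (3) is nonnegative. It yields $(\gamma+N)\bmod\mu_i$. So the correct result is always possible.

If moreover $q>(N+1)\mu$, no other result is possible. For $h>N$, (3) gives $x\le\gamma+N+1-q<0$. For $h<N$, it gives $x\ge q-(N-1)(\mu_i-1)\ge\mu_i$. For $h=N$, the exit guard determines $h'$.

*From a valuation to a solution.* Suppose $(p,q,r)$ avoids $\mathit{err}$. Then (2) holds. Correct additions are always possible, so (C1) holds, and then so do (C2) and (C3). The registers of the unknowns thus satisfy the linear equations. For a product equation with indices $i,i'$, (C3) and $r=Nq$ give
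$$[c]\equiv[a][b]\pmod{\mu_i\mu_{i'}}.$$
Both sides lie in $[1,p^2]$, and $p^2<\mu_i\mu_{i'}$. Hence $[c]=[a][b]$.

*From a solution to a valuation.* Choose $p$ larger than all values of the solution. By the Chinese remainder theorem, choose $N\ge1$ with $\langle N\rangle_i=b$ at the indices of each equation $ab=c$. Then choose $q>(N+1)\mu$ with $\langle q\rangle_i=a$ at these indices, and with $[a]=a$ and $[\bar a]=p-a$ for every unknown. Put $r=Nq$, so that $\langle r\rangle_i=c$ at the indices of $ab=c$.

Condition (2) and all checks hold, and every stage can be left only with its correct value. Thus $\mathit{err}$ is unreachable. ∎

*Proof of Theorem 5.1.* If $k\cdot w(\rho)\ge3$, then either $w(\rho)\ge3$ and $k\ge1$, or $w(\rho)=2$ and $k\ge2$, or $w(\rho)=1$ and $k\ge3$. Apply Lemma D.2, D.3 or D.4, respectively, leaving any additional parameters unused. ∎
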